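# Uniform Mean Estimability Beyond Dimensions and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of distributions on $\{0,1\}^{\mathbb N}$ is UME-learnable if one estimator is consistent, in the $\ell_\infty$ norm, for the mean vector of every member. Devale, Devulapalli and Hanneke (2025) proved that separability of the mean vectors is sufficient but not necessary, and asked for characterizations of learnability and of its rates. We prove that, for Borel measurable estimators, no characterization of the kind used in learning theory exists: the UME-learnable closed collections of product measures form a $\Sigma^1_2$-complete set. Consequently, non-learnability cannot always be certified by an infinite dimension, an infinite tree or a hard prior, and no Borel rule learns every learnable collection from its description. It is equally hard to distinguish collections with exponential rates from collections with no consistent estimator. The hardness extends to uniform rates and to distribution learning in total variation. We also prove a converse to the separability theorem: when the means are bounded away from $0$ and $1$, separability is exactly the condition on the mean vectors that guarantees learnability. All results are theorems of ZFC.

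## 1. Introduction

Since Vapnik and Chervonenkis (1971), learning problems have been characterized by their obstructions. Distribution-free uniform convergence fails exactly when there are arbitrarily large shattered sets. In the theory of universal learning of Bousquet et al. (2021), exponential and linear rates fail exactly when there is an infinite Littlestone tree or an infinite VCL tree. In each case failure has a witness, a countable object whose properties can be checked without reference to any learner.

Devale et al. (2025) posed the characterization problem for *Uniform Mean Estimation* (UME). Given a collection $\mathcal Q$ of distributions on $\{0,1\}^{\mathbb N}$, one asks for an estimator $\mathcal A$ such that

$$
\mathbb E_{S\sim\mu^n}\|\mathcal A(S)-\mathrm{Mean}(\mu)\|_\infty\xrightarrow{n\to\infty}0\qquad\text{for every }\mu\in\mathcal Q. \tag{1}
$$

When $\mathcal A$ is the empirical mean, (1) is the Glivenko–Cantelli property. Devale et al. showed that (1) can be achieved whenever the mean vectors are separable. They also exhibited non-separable collections of both kinds: the product measures with means in $\{\frac13,\frac23\}^{\mathbb N}$ are not learnable, while a subcollection indexed by the branches of a binary tree is. They asked for necessary and sufficient conditions, and for a characterization of the optimal uniform and universal rates.

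We show that no notion of witness can answer these questions. The definition of UME-learnability has the form "there exists an estimator such that, for every distribution, …". Properties of this form are called $\Sigma^1_2$. A characterization by obstructions would reduce it to the simpler form "there exists no witness". We prove that such a reduction is impossible, already for closed collections of product measures.

The construction rests on a *flag*, a product measure that carries one bit. The bit can be read reliably at every time after some hidden delay, yet no Borel test reads it without knowing how long to wait. We attach infinitely many flags to an unlearnable problem, so that reading infinitely many of them solves it. A learner then needs a schedule of reading times that exceeds the delays infinitely often. We arrange that such a schedule exists precisely when a given tree has an infinite branch. Thus an infinite branch makes the problem *easy*, which reverses its usual role.

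### Our Contributions

- **Learnability is $\Sigma^1_2$-complete.** This holds for closed collections of product measures, and for each universal rate no faster than exponential (Theorem 15).
- **No obstructions and no universal rule.** Every Borel system of obstructions misses some unlearnable collection. Some unlearnable collections are learnable on average under every prior. No Borel rule succeeds on all learnable collections (Corollary 16).
- **One data point versus no consistency.** Telling these two extremes apart is $\Sigma^1_2$-hard, and so is every notion of learnability between them (Theorem 14 and Corollary 17).
- **A converse to the separability theorem.** For means bounded away from $0$ and $1$, no weaker condition on the mean vectors guarantees learnability (Theorem 5).

## 2. Related Works

**Estimation Beyond the Empirical Mean.** Cohen and Kontorovich (2023) determined the product measures for which the empirical mean converges in $\ell_\infty$, and Blanchard et al. (2024) studied dependent coordinates. Cohen et al. (2025) allowed arbitrary estimators, and Devale et al. (2025) developed the general framework used here. Holzman et al. (2026) characterize uniform estimability on finite product spaces by a combinatorial dimension, for families compatible with the product structure.

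**Limits of Characterization.** Ben-David et al. (2019) gave a problem whose learnability by arbitrary, possibly non-measurable, learners is independent of ZFC. Lechner and Ben-David (2023) ruled out characterizations of distribution learning by finite configurations. Our results concern measurable estimators, hold in ZFC, and exclude infinite configurations as well. For testing, Larsson et al. (2026) obtain a characterization through finitely additive measures, which are not countable witnesses in our sense.

**Descriptive Set Theory.** Two ideas in this paper come from that field. Blackwell (1980) showed by a category argument that no Borel function identifies limits in probability; see also Mauldin et al. (1983). Theorem 5 adapts his idea, and our flags reproduce the phenomenon for product measures and any number of data points. Todorčević and Vidnyánszky (2021) proved that finiteness of the Borel chromatic number is $\Sigma^1_2$-complete. We follow their strategy of encoding trees by sets of non-dominating functions and then passing to the second projective level. We carry out the second step directly, by self-reference and a comparison of ranks.

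### 2.1 Notation

Let $\mathbb N=\{1,2,\ldots\}$ and $\Omega=\{0,1\}^{\mathbb N}$. For $q\in[0,1]^{\mathbb N}$, let $\mu_q$ be the product measure with mean $q$, and put $\mathrm{Prod}(\Theta)=\{\mu_q:q\in\Theta\}$. Sequence spaces carry the product topology. The closed subsets of $[0,1]^{\mathbb N}$, with the Hausdorff topology, form a compact metrizable space $\mathcal K$.

A *tree on $\mathbb N$* is a nonempty set of finite sequences closed under prefixes. It is *well-founded* if it has no infinite branch. The rank of a node is $\infty$ if it lies on an infinite branch. Otherwise it is the least ordinal exceeding the ranks of its children. The rank of a tree is that of its root. A family of trees $(T_y)$ is *continuous* if $\{y:w\in T_y\}$ is clopen for every $w$.

## 3. Definitions and Main Results

An *estimator* is a Borel map from $\bigcup_n\Omega^n$ to $[0,1]^{\mathbb N}$, and its *risk* is the expectation in (1). By Jensen's inequality, randomization does not help. Appendix A treats a larger class of estimators.

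**Definition 1.** A collection is **UME-learnable** if some estimator satisfies (1). For a non-increasing sequence $R(n)\to0$, it is learnable at **universal rate $R$** if some estimator has risk at most $C_\mu R(\lceil n/C_\mu\rceil)$ for every member $\mu$ and every $n$, where $C_\mu\in\mathbb N$ may depend on $\mu$.

**Definition 2.** A set $\Theta\subseteq[0,1]^{\mathbb N}$ is **separable** if, for every $\varepsilon>0$, it is covered by countably many $\ell_\infty$ balls of radius $\varepsilon$.

**Definition 3.** A subset of a Polish space is **analytic** if it is a projection of a Borel set, **coanalytic** if its complement is analytic, and $\boldsymbol{\Sigma^1_2}$ if it is a projection of a coanalytic set. It is **$\Sigma^1_2$-hard** if every $\Sigma^1_2$ subset of $\Omega$ is its preimage under a Borel map. It is **$\Sigma^1_2$-complete** if it is both $\Sigma^1_2$ and $\Sigma^1_2$-hard.

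A $\Sigma^1_2$-hard set is neither analytic nor coanalytic.

**Definition 4.** A **system of obstructions** is a Borel set $O\subseteq\mathcal K\times Y$, with $Y$ Polish, such that $\mathrm{Prod}(\Theta)$ is not UME-learnable whenever $(\Theta,y)\in O$. It is **exhaustive** if every unlearnable $\Theta\in\mathcal K$ has such a witness $y$.

For example, $y$ may be a scale together with shattered sets of unbounded size, an infinite labeled tree together with vectors realizing its finite paths, or a prior.

We use the following standard facts. Numbers refer to Kechris (1995).

- **(F1)** A Borel map from a Polish space to a countable discrete set is continuous in some finer Polish topology. Finer Polish topologies have the same Borel sets (13.11, 15.4).
- **(F2)** A Borel map between Polish spaces has a continuous restriction to a dense $G_\delta$ set (8.38).
- **(F3)** Let $Y$ be a zero-dimensional Polish space. The sections of a closed subset of $Y\times\mathbb N^{\mathbb N}$ are the sets of infinite branches of a continuous family of trees. Every coanalytic subset of $Y$ is $\{y:T_y\text{ is well-founded}\}$ for a continuous family $(T_y)$ (§25.A).
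- **(F4)** For Polish $Y$ there are a coanalytic set $D\subseteq\Omega$ of *codes*, an analytic set $P\subseteq\Omega\times Y$ and a coanalytic set $P'\subseteq\Omega\times Y$ such that $P_c=P'_c$ for $c\in D$, and these sections are exactly the Borel subsets of $Y$ (35.5).
- **(F5)** If $P$ is an analytic subset of a product of Polish spaces, then $\{(\nu,y,u):\nu(P_y)>u\}$ is analytic, where $\nu$ ranges over probability measures (29.26).

**Main Results.**

- Separability is necessary when only the mean vectors are known and they stay away from $0$ and $1$ (Theorem 5).
- Every $\Sigma^1_2$ set reduces to the gap between very fast learning and no learning (Theorem 14).
- UME-learnability is $\Sigma^1_2$-complete (Theorem 15), so no system of obstructions is exhaustive (Corollary 16).
- Obstructions remain insufficient when estimators may use measurable selection (Theorem 18).

## 4. Separability is Necessary When Only the Means are Known

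We first determine how much the mean vectors alone can guarantee.

**Theorem 5.** *Let $\gamma>0$ and $\Theta\subseteq[\gamma,1-\gamma]^{\mathbb N}$. The collection of all distributions with mean in $\Theta$ is UME-learnable if and only if $\Theta$ is separable.*

**Proof.** Sufficiency is the separability theorem of Devale et al. (2025). Their estimator inspects finitely many coordinates, so it is Borel.

If $\Theta$ is not separable, it has an uncountable subset $\Theta'$ with pairwise distances at least some $\varepsilon>0$. Fix an estimator and let
$$B_{n,q}=\{S\in\Omega^n:\|\mathcal A(S)-q\|_\infty<\varepsilon/2\}.$$
For fixed $n$, these sets are disjoint as $q$ ranges over $\Theta'$. A non-meager Borel set is comeager in some basic open set, so only countably many of them are non-meager. Choose $q\in\Theta'$ for which every $B_{n,q}$ is meager.

Cover each $B_{n,q}$ by countably many closed nowhere dense sets. List all of these sets as $N_k\subseteq\Omega^{n_k}$, $k\in\mathbb N$, repeating each infinitely often. We partition $\mathbb N$ into consecutive finite intervals $I_k$ and choose words $w_k^1,\ldots,w_k^{n_k}\in\{0,1\}^{I_k}$ so that every tuple showing these words on $I_k$ lies outside $N_k$. To do so, go through the finitely many patterns a tuple can show on the earlier intervals. For each, lengthen the words until the resulting cylinder misses $N_k$.

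Define $\mu$ independently on the intervals. On $I_k$, with probability $\gamma$, output one of the $n_k$ words uniformly at random. Otherwise output independent bits with means $(q_j-\gamma\bar w_{k,j})/(1-\gamma)\in[0,1]$, where $\bar w_k$ is the average of the words. Then $\mathrm{Mean}(\mu)=q$.

A set $N\subseteq\Omega^n$ in the list corresponds to infinitely many intervals. On each of them, independently, the sample shows the prescribed words with probability at least $(\gamma/n)^n$. Hence $\mu^n(N)=0$. It follows that $\mu^n(B_{n,q})=0$, so the risk at $\mu$ is at least $\varepsilon/2$ for every $n$. ∎

The rest of the paper concerns product measures.

## 5. Flags that Can be Read After a Delay

A *history* is a sequence of finite rooted trees $(\Gamma_t,o_t)_{t\ge0}$, built as follows. The tree $\Gamma_0$ is a single edge, rooted at an endpoint $o_0$. At time $t\ge1$:

1. Choose a neighbor $u$ of $o_{t-1}$, and let $B$ be the subtree formed by $u$ and its descendants.
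2. Add a fresh copy of $B$, and join the copy of $u$ to $o_{t-1}$. This gives $\Gamma_t$.
3. Make the copy of $u$ the new root $o_t$.

The *folding map* $\Gamma_t\to\Gamma_{t-1}$ fixes old vertices and sends each copy to its original. It maps edges to edges, so it does not increase distances. We number vertices in order of creation, with copies in the order of their originals. Since $|\Gamma_{t-1}|\le2^t$, the choice at time $t$ is coded by $t$ bits.

A *thread* is a sequence $v_t\in\Gamma_t$ in which $v_t$ folds to $v_{t-1}$. Its *bit* $b_t$ is $1$ if it stays at the old vertex and $0$ if it moves to the copy. Its *depth* $d_t$ is the distance from $v_t$ to $o_t$. By construction,

$$
d_t=d_{t-1}+1\ \text{ if }b_t=1,\qquad d_t=d_{t-1}-1\ \text{ if }b_t=0. \tag{2}
$$

A *flag* is a history together with a thread. Its *type* is $d_0\in\{0,1\}$. Its *delay* is the first time $t\ge0$ with $d_t=0$, or $\infty$ if there is none. Flags of type $0$ have delay $0$. There are finitely many choices at each time, so the flags of each type form a compact metrizable space.

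An observer sees the history and independent *signals* $Y_t\in\{0,1\}$. If $b_t=0$, then $Y_t=0$. If $b_t=1$, then $Y_t=0$ with probability $\delta\le\frac12$. Let $c^t$ denote the unique thread on times $0,\ldots,t$ that ends at the root $o_t$. The observer can compute $c^t$, and uses the following test.

> **Algorithm 1: Read$(m)$**
>
> 1. Set $t\gets m$.
> 2. While some $s\le t$ has $Y_s=1$ although the bit of $c^t$ at time $s$ is $0$, take the largest such $s$ and set $t\gets s-1$.
> 3. Return $t \bmod 2$.

**Lemma 6.** *If $m$ is at least the delay, then Read$(m)$ returns the type with probability at least $1-4\delta$.*

**Proof.** Let $t_0$ be the delay, and suppose the algorithm has reached a time $t\ge t_0$. If $d_t=0$, then $c^t$ is the true thread and the algorithm stops. Its answer is correct, because $d_0\equiv t\pmod 2$ by (2).

Suppose $d_t=i\ge1$. Let $E$ be the set of times in $(t_0,t]$ at which the true thread has bit $1$ and $c^t$ has bit $0$. The true depth minus the depth of $c^t$ is at most $0$ at time $t_0$ and equals $i$ at time $t$. By (2), it increases only at times in $E$, and then by $2$. Thus $|E|\ge i/2$.

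The steps that led to $t$ depend only on signals after time $t$. So, with conditional probability at least $1-\delta^{\lceil i/2\rceil}$, the algorithm next jumps to $s-1\ge t_0$ for some $s\in E$.

At such a time $s$, the true thread is at an old vertex and $c^t$ is in the fresh copy. The path between them passes through $o_{s-1}$ and $o_s$, so their distance is at least $d_{s-1}+1$. Folding does not increase distances, so this distance is at most their distance at time $t$, which is $i$. Hence $d_{s-1}<i$.

Until a step fails, each positive depth is therefore encountered at most once. The probability of error is at most $\sum_{i\ge1}\delta^{\lceil i/2\rceil}\le4\delta$. ∎

The next lemma shows that two threads can take turns imitating one another.

**Lemma 7.** *Consider a history and threads specified up to some time.*

1. *(Return.) The history and any one thread can be continued so that the thread reaches the root.*
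2. *(Shadow.) Suppose $v'$ is at a child of the vertex occupied by $v$. For every continuation of the history and of $v$, we can continue $v'$ with the same bits as $v$, so that it remains a child of $v$.*
3. *(Swap.) Suppose $v$ is at the root and $v'$ is at a child. There is a step in which $v'$ has bit $0$ and becomes the root, while $v$ has bit $1$ and becomes its child.*

**Proof.** For (1), repeatedly choose $u$ in the direction of the thread and move the thread to the copy. For (2), let $v'$ stay whenever $v$ stays. If $v$ moves, then $v$ and its child both lie in $B$, so $v'$ can move too. Either way $v'$ remains a child of $v$. For (3), choose $u$ to be the vertex of $v'$, and move $v'$ to its copy. ∎

## 6. From Trees to Collections of Product Measures

We use one flag $\omega_\sigma$ for every nonempty finite binary string $\sigma$, with parameter $\delta_\sigma=4^{-|\sigma|}$. Note that $\sum_\sigma\delta_\sigma=1$. Divide the coordinates into four infinite groups. Each coordinate has a *low* and a *high* value.

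- *Tag coordinates* have values $0,1$. They record a point $x\in\Omega$.
- *Target coordinates* have values $\frac13,\frac23$. The high ones form a set $M$ of *marks*.
- *History coordinates* have values $0,1$. They record the histories of all flags.
- *Signal coordinates* are split into finite blocks $I_{\sigma,t}$, $t\ge1$, with values $0,p_{\sigma,t}$. The whole block is high if $\omega_\sigma$ has bit $1$ at time $t$, and low otherwise.

We take the blocks large enough to have

$$
(1-p_{\sigma,t})^{|I_{\sigma,t}|}=\delta_\sigma,\qquad p_{\sigma,t}\le2^{-t}\delta_\sigma. \tag{3}
$$

This defines a mean vector $q(x,M,\omega)$ that depends continuously on its arguments. Its *pattern* $\xi\in\Omega$ lists which coordinates are high, and determines it.

One data point reveals $x$ and all histories. It also supplies the signals of Section 5: for flag $\sigma$, put $Y_t=1$ if the data point has a $1$ in $I_{\sigma,t}$.

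**Definition 8.** Let $T$ be a tree on $\mathbb N$. A triple $(x,M,\omega)$ with pattern $\xi$ is **$T$-admissible** if the following hold.

1. The flag $\omega_\sigma$ has type $1$ exactly when $\sigma$ is a prefix of $\xi$.
2. Let $g_k$ be the delay of the flag indexed by the prefix of $\xi$ of length $k$. If the $r$-th mark is coordinate $j$, then $T$ has no node $w$ of length $j$ with $w_k\le\max\{g_k,r\}$ for all $k\le j$.

Any violation is witnessed by finitely much information about $(T,x,M,\omega)$, so admissibility is a closed condition. For a continuous family $\mathbf T=(T_x)_{x\in\Omega}$, we obtain a compact set

$$
\Theta[\mathbf T]=\{q(x,M,\omega):(x,M,\omega)\text{ is }T_x\text{-admissible}\}.
$$

Let $Z$ be the $G_\delta$ set of vectors that exceed $\frac12$ at infinitely many target coordinates.

### 6.1 A Branch Gives an Estimator

Suppose that $z(x)$ is an infinite branch of $T_x$ for every $x$. We use it as a schedule for reading the flags.

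> **Algorithm 2: Follow-the-Branch$(z,S)$**
>
> 1. Read $x$ and the histories from the first data point.
> 2. Using that data point, find the set $H$ of strings $\sigma$ for which Read$(z(x)_{|\sigma|})$ returns $1$ on flag $\sigma$.
> 3. If $H$ is infinite, return the vector whose $j$-th coordinate is high exactly when $\sigma_j=1$ for infinitely many $\sigma\in H$.
> 4. Otherwise, copy the tag and history coordinates. Decide the target coordinates $j\le n$ by majority vote over the $n$ data points, and set the other targets low. Set a signal block high exactly when some data point has a $1$ in it.

**Proposition 9.** *If $z$ is Borel, then Algorithm 2 is an estimator with risk at most $C_qe^{-n/20}$ at every $q\in\Theta[\mathbf T]$. For $q\in\Theta[\mathbf T]\cap Z$, it returns $q$ exactly, almost surely, from one data point.*

**Proof.** Every step is Borel. Write $z=z(x)$. By Lemma 6 and the Borel–Cantelli lemma, the following statements hold almost surely, each with finitely many exceptions:

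- every string in $H$ is a prefix of $\xi$;
- the prefix of length $k$ lies in $H$ whenever $g_k\le z_k$.

By the first statement, the output is exact whenever $H$ is infinite.

Suppose $M$ is infinite. Then $g_k<z_k$ for infinitely many $k$. Otherwise some $r$ would satisfy $z_k\le\max\{g_k,r\}$ for all $k$, and a prefix of $z$ would violate admissibility at the $r$-th mark. So $H$ is almost surely infinite.

Suppose $M$ is finite and $n\ge\max M$. By Hoeffding's inequality, the majority votes in step 4 err with probability at most $ne^{-n/18}$. A high signal block is missed with probability $\delta_\sigma^n\le4^{-n}$. By (3), the signal blocks contribute at most $4^{-n}\sum_{\sigma,t}p_{\sigma,t}\le4^{-n}$ to the risk. ∎

### 6.2 A Well-Founded Tree Defeats Every Estimator

Fix an estimator $\mathcal A$ and a tag $x$. For $S\in\Omega^n$, let $h_n(S)$ be the $n$-th target coordinate at which $\mathcal A(S)$ exceeds $\frac12$, or $\infty$ if there is none. By (F1), there is a finer Polish topology $\tau_n$ on $\Omega^n$ in which $h_n$ is continuous as a map to a discrete set.

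Let $\rho_n\le1$ be a complete metric for weak convergence of probability measures on $(\Omega^n,\tau_n)$. Define

$$
\rho(q,q')=\sum_{n\ge1}2^{-n}\rho_n(\mu_q^n,\mu_{q'}^n).
$$

Small changes in $\rho$ have little effect on the law of $h_n$. We will show that the type of a flag can be changed at arbitrarily small cost in $\rho$.

**Lemma 10.**

1. *The metric $\rho$ on $[0,1]^{\mathbb N}$ is complete and separable, and $\rho$-convergence implies coordinatewise convergence.*
2. *Suppose $q^i$ converges in $\rho$, $r^i\to r$ coordinatewise, and $\mu_{r^i}\le C\mu_{q^i}$ for a constant $C$. Then $r^i\to r$ in $\rho$.*

**Proof.** The space embeds in a countable product of separable metric spaces, so it is separable. Weak convergence for $\tau_n$ implies ordinary weak convergence, so $\rho$-convergence implies coordinatewise convergence. If $(q^i)$ is $\rho$-Cauchy, then $\mu_{q^i}^n$ has a $\rho_n$-limit for every $n$. The case $n=1$ gives a coordinatewise limit $q$. Ordinary weak convergence then identifies the limits as $\mu_q^n$. This proves (1).

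For (2), Prokhorov's theorem shows that $(\mu_{q^i}^n)_i$ is uniformly tight for $\tau_n$. Since $\mu_{r^i}^n\le C^n\mu_{q^i}^n$, so is $(\mu_{r^i}^n)_i$. The latter sequence is therefore relatively compact for $\rho_n$. Its only possible limit point is its ordinary weak limit $\mu_r^n$. ∎

For a finite set $F$ of strings, let $W_F$ be the compact space of all $\omega$ whose type-$1$ flags are exactly those indexed by $F$. By Lemma 7(1), Lemma 10(1), (F1) and (F2), there is a dense $G_\delta$ set $G_F\subseteq W_F$ such that:

- for $\omega\in G_F$, every thread visits the root infinitely often;
- for each of the countably many finite sets $M$, the map $\omega\mapsto q(x,M,\omega)$ is $\rho$-continuous on $G_F$.

We say that $\omega$ and $\omega'$ are *$t$-close off $\sigma$* if their flags agree up to time $t$ at all strings $\sigma'\ne\sigma$ of length at most $t$.

**Lemma 11.** *Let $\omega\in G_F$, let $\sigma\notin F$, and let $M$ be finite. For all $\varepsilon>0$ and $t\in\mathbb N$, there is $\omega'\in G_{F\cup\{\sigma\}}$, $t$-close to $\omega$ off $\sigma$, with*
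$$\rho\big(q(x,M,\omega),q(x,M,\omega')\big)\le\varepsilon.$$

**Proof.** Write $q(\cdot)=q(x,M,\cdot)$. We construct points $\omega^0=\omega,\omega^1,\omega^2,\ldots$, lying alternately in $G_F$ and $G_{F\cup\{\sigma\}}$, and times $0=t_0<t_1<\cdots$ with $t_1\ge t$. All threads below belong to flag $\sigma$.

*The construction.* At time $t_i$, the thread of $\omega^i$ will be at the root, and a *companion* thread of the opposite type will be at a child. For $i=0$, the companion starts at the other vertex of $\Gamma_0$.

Continue the companion by shadowing the thread of $\omega^i$. Choose a large $t_{i+1}>t_i$ such that the thread of $\omega^i$ is at the root at time $t_{i+1}-1$. At time $t_{i+1}$, perform a swap in place of the step taken by $\omega^i$.

The resulting finite history, with the companion as its thread, is the beginning of a flag of type $(i+1)\bmod2$. By density, we can choose $\omega^{i+1}$ in the required set so that it extends this beginning and is $t_{i+1}$-close to $\omega^i$ off $\sigma$. The thread displaced by the swap is the new companion.

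By induction, the following hold for flag $\sigma$ before time $t_{i+1}$.

- (a) The flags of $\omega^i$ and $\omega^{i+2}$ agree.
- (b) The flags of $\omega^i$ and $\omega^{i+1}$ have the same history, and the same bits except at $t_1,\ldots,t_i$.

Let $r^i$ be $q(\omega^i)$ with the blocks $I_{\sigma,t_1},\ldots,I_{\sigma,t_i}$ set to zero. Then $r^0=q(\omega^0)$. Also $r^1=q(\omega^1)$, because the thread of $\omega^1$ has bit $0$ at time $t_1$. By (b) and closeness off $\sigma$, the sequence $(r^i)$ has a coordinatewise limit $r$.

Setting a high block to zero is the same as conditioning on an event of probability $\delta_\sigma$. Therefore

$$
\mu_{r^i}\le\delta_\sigma^{-i}\,\mu_{q(\omega^i)}. \tag{4}
$$

*Choosing the times.* Fix the construction through $\omega^i$. We claim that if $t_{i+1}$ is large enough, then

$$
\rho(r^i,r^{i+2})\le2^{-i-1}\varepsilon \tag{5}
$$

for all subsequent choices. Consider any sequence of continuations along which $t_{i+1}\to\infty$. By (a) and closeness off $\sigma$, we have $\omega^{i+2}\to\omega^i$ along this sequence. These points lie in the same set $G_F$ or $G_{F\cup\{\sigma\}}$, so $q(\omega^{i+2})\to q(\omega^i)$ in $\rho$.

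The two additional zeroed blocks move off to infinity, so $r^{i+2}\to r^i$ coordinatewise. The constant $\delta_\sigma^{-(i+2)}$ from (4) does not depend on the continuation. Lemma 10(2) now gives $r^{i+2}\to r^i$ in $\rho$, which proves the claim.

*Comparing the two types.* Choose all the times so that (5) holds. Then the even and odd subsequences of $(r^i)$ are $\rho$-Cauchy. By Lemma 10(1), both converge to $r$ in $\rho$. Hence

$$
\rho(r^0,r^1)\le\rho(r^0,r)+\rho(r^1,r)\le\sum_{i\ge0}2^{-i-1}\varepsilon=\varepsilon.
$$

We take $\omega'=\omega^1$. ∎

**Proposition 12.** *If some $T_x$ is well-founded, then for every estimator there is $q\in\Theta[\mathbf T]\cap Z$ at which the risk is at least $\frac1{12}$ for every $n$.*

**Proof.** Use the preceding notation for this $x$ and the given estimator. A *state* is a triple $(M,\ell,\omega)$ with $M$ finite and $\omega\in G_F$, where $F$ consists of the prefixes of lengths $1,\ldots,\ell$ of the pattern of $q(x,M,\omega)$. The flags in $F$ have finite delays $g_1,\ldots,g_\ell$. We start from $(\emptyset,0,\omega)$ for any $\omega\in G_\emptyset$.

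There are two ways to pass to a new state with an arbitrarily small change in $\rho$.

- *Raise.* Apply Lemma 11 to the prefix of length $\ell+1$. A small enough change preserves the first $\ell+1$ entries of the pattern, so we obtain a state with $\ell$ increased by one. Taking $t$ large also preserves $g_1,\ldots,g_\ell$.
- *Mark.* Add a target coordinate $j>\ell$ to $M$. The new product measure is at most twice the old one. By Lemma 10(2), the change in $\rho$ tends to zero as $j\to\infty$.

Throughout, we keep nested closed $\rho$-balls with radii tending to zero. Each contains the current vector in its interior, and all later vectors stay inside it. In the $m$-th raise we take $t\ge m$.

At the start of stage $n$ there are $n-1$ marks, all at most $\ell$. The stage has three steps.

1. Raise until $T_x$ has no node $w$ of length $\ell$ with $w_k\le\max\{g_k,n\}$ for all $k\le\ell$. This takes finitely many moves. Otherwise these bounded nodes would form an infinite, finitely branching subtree of $T_x$, and König's lemma would give an infinite branch.
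2. For the current vector $q$, choose $J\ge\ell$ such that $\mu_q^n(J<h_n<\infty)<\frac12$. The event is $\tau_n$-clopen, so this condition on $q$ is $\rho$-open. Shrink the ball until the condition holds throughout it.
3. Mark a sufficiently large target coordinate $j_n>J$, and raise until $\ell=j_n$.

Each flag changes type at most once. Apart from that change, each of its initial segments eventually stays fixed. So the states converge to some $(M^*,\omega^*)$, and the vectors converge in $\rho$ to $q^*=q(x,M^*,\omega^*)$.

The type-$1$ flags of $\omega^*$ are exactly those indexed by prefixes of the pattern of $q^*$. Step 1 ensures the second admissibility condition at each mark. Thus $q^*\in\Theta[\mathbf T]\cap Z$.

If $S\in\Omega^n$ and $\|\mathcal A(S)-q^*\|_\infty<\frac16$, then $h_n(S)=j_n$. By step 2, this has probability less than $\frac12$ under $\mu_{q^*}^n$. The risk is therefore at least $\frac1{12}$. ∎

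## 7. UME-learnability is $\Sigma^1_2$-complete

We first code estimators by points of $\Omega$. Apply (F4) to the space of triples $(S,j,u)$, where $S$ is a finite sample, $j\in\mathbb N$ and $u$ belongs to the discrete set $\mathbb Q\cap[0,1]$. For $c\in D$, put
$$\mathcal A^c(S)_j=\sup\{u:(S,j,u)\in P_c\},\qquad\sup\emptyset=0.$$
These maps are exactly the estimators.

**Lemma 13.** *The set of pairs $(c,q)$ such that $c\in D$ and the risk of $\mathcal A^c$ at $\mu_q$ tends to zero is coanalytic. The same holds for attaining a given universal rate at $\mu_q$.*

**Proof.** For $c\in D$, membership in $P_c$ and in its complement are both given by analytic relations. Hence so is $\|\mathcal A^c(S)-q\|_\infty>u$. The risk is the measure of the set of such $(S,u)$ under the product of $\mu_q^n$ and Lebesgue measure on $[0,1]$.

By (F5), the statement "$c\in D$ and the risk at sample size $n$ is at most $\varepsilon$" is coanalytic. Both properties in the lemma are built from such statements by countable unions and intersections. ∎

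The reduction uses each code as a tag. The tree attached to a code is designed to defeat the corresponding estimator unless a prescribed $\Sigma^1_2$ statement is true.

**Theorem 14.** *For every $\Sigma^1_2$ set $A\subseteq\Omega$, there is a Borel map $a\mapsto\Theta_a$ from $\Omega$ to $\mathcal K$ with the following properties.*

1. *If $a\in A$, one estimator has risk at most $C_qe^{-n/20}$ at every $q\in\Theta_a$. It recovers every $q\in\Theta_a\cap Z$ exactly, almost surely, from one data point.*
2. *If $a\notin A$, then $\mathrm{Prod}(\Theta_a\cap Z)$ is not UME-learnable.*

**Proof.** By (F3), there is a continuous family of trees $(U_{a,y})$ such that $a\in A$ exactly when $U_{a,y}$ is well-founded for some $y\in\mathbb N^{\mathbb N}$.

Let $O_1=\emptyset,O_2,\ldots$ be a base for $[0,1]^{\mathbb N}$. A sequence $e\in\mathbb N^{\mathbb N}$ describes the closed set $C_e=[0,1]^{\mathbb N}\setminus\bigcup_iO_{e_i}$. Coanalytic sets are closed under universal quantification over a Polish space. So Lemma 13 and (F3) give a continuous family $(V_{c,e})$ such that

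$$
V_{c,e}\text{ is well-founded}\iff c\in D\text{ and }\mathcal A^c\text{ learns }\mathrm{Prod}(C_e\cap Z). \tag{6}
$$

Consider pairs $(y,\phi)$, where $\phi$ is a map on finite sequences that sends $U_{a,y}$ into $V_{c,e}$ and preserves strict extension on $U_{a,y}$. This is a closed condition on $(a,c,e,y,\phi)$. Identify the pairs with points of $\mathbb N^{\mathbb N}$. By (F3), they are the infinite branches of a continuous family $(T_{a,c,e})$. Put
$$\Theta_{a,e}=\Theta\big[(T_{a,c,e})_{c\in\Omega}\big].$$
The relation $q\in\Theta_{a,e}$ is closed in $(a,e,q)$, since it is the projection of a closed relation along a compact space.

*A collection that refers to itself.* We find $e=e(a)$ with $C_e=\Theta_{a,e}$. Let $k_1,k_2,\ldots$ list every positive integer infinitely often, and define $e$ recursively. Set $e_i=k_i$ if $O_{k_i}$ misses $\Theta_{a',e'}$ for all $(a',e')$ agreeing with $(a,e)$ in the entries before $i$. Otherwise set $e_i=1$.

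Then $\Theta_{a,e}\subseteq C_e$. Conversely, if $q\notin\Theta_{a,e}$, closedness provides a basic neighborhood of $q$ that passes the test for all large $i$. That neighborhood is eventually listed, so $q\notin C_e$.

Define $\Theta_a=C_{e(a)}$. The map $a\mapsto e(a)$ is continuous. The map $e\mapsto C_e$ is a pointwise limit in $\mathcal K$ of locally constant maps. Hence $a\mapsto\Theta_a$ is Borel. From now on, $e=e(a)$.

*Proof of (2).* Suppose $V_{c,e}$ is well-founded. By (6), $\mathrm{Prod}(\Theta_a\cap Z)$ is learnable. By Proposition 12, $T_{a,c,e}$ has an infinite branch $(y,\phi)$. Since $\phi$ preserves strict extension,

$$
U_{a,y}\text{ is well-founded and }\operatorname{rank}U_{a,y}\le\operatorname{rank}V_{c,e}. \tag{7}
$$

In particular, $a\in A$. Every estimator has a code, so (2) follows.

*Proof of (1).* Let $a\in A$, and choose $y$ for which $U=U_{a,y}$ has the least possible rank. This rank is a countable ordinal. By (7), every $V_{c,e}$ has rank at least $\operatorname{rank}U$, whether or not it is well-founded.

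Define $\phi_c:U\to V_{c,e}$ recursively. Send the root to the root. Send each child $w'$ of a node $w$ to the first child of $\phi_c(w)$ whose rank is at least that of $w'$. Such a child exists, because by induction the rank of $\phi_c(w)$ is at least that of $w$. Send sequences outside $U$ to the root.

For each countable ordinal $\alpha$, the condition that a given node has rank at least $\alpha$ is Borel in the tree, by induction on $\alpha$. Thus $c\mapsto(y,\phi_c)$ is a Borel choice of an infinite branch of $T_{a,c,e}$. Proposition 9 gives (1). ∎

**Theorem 15.** *The set $\mathcal L=\{\Theta\in\mathcal K:\mathrm{Prod}(\Theta)\text{ is UME-learnable}\}$ is $\Sigma^1_2$-complete. The same holds for learnability at any fixed universal rate $R$ with $R(n)\ge e^{-n}$.*

**Proof.** Each property says that there is a code $c$ such that the condition of Lemma 13 holds for all $q\in\Theta$. It is therefore $\Sigma^1_2$. Theorem 14 gives hardness. ∎

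**Corollary 16.**

1. *No system of obstructions is exhaustive.*
2. *There is an unlearnable closed collection of product measures on which, for every prior, the average risk of the posterior mean tends to zero.*
3. *There is no Borel map $(\Theta,S)\mapsto\mathcal A(\Theta,S)$ such that $\mathcal A(\Theta,\cdot)$ learns $\mathrm{Prod}(\Theta)$ for every $\Theta\in\mathcal L$.*

**Proof.** An exhaustive system would make the complement of $\mathcal L$ analytic, contradicting Theorem 15. This proves (1).

For a prior $\pi$, let $\Delta_n(\pi)=\mathbb E\|q-\mathbb E[q\mid S]\|_\infty$, where $q\sim\pi$ and $S\sim\mu_q^n$. This is Borel in $\pi$, because the posterior mean is the almost sure coordinatewise limit of the posterior means given finitely many coordinates. By Jensen's inequality, $\Delta_n(\pi)$ is at most twice the average risk of any estimator. By dominated convergence, it tends to zero if $\pi$ is carried by a learnable set. Hence the pairs $(\Theta,\pi)$ with $\pi(\Theta)=1$ and $\Delta_n(\pi)\not\to0$ form a system of obstructions, and (2) follows from (1).

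Given a rule as in (3), $\Theta$ would lie outside $\mathcal L$ exactly when the rule is inconsistent at some $q\in\Theta$. This would again make the complement of $\mathcal L$ analytic. ∎

**Corollary 17.** *Consider any property of collections that follows from almost sure exact recovery from one data point and implies UME-learnability. The set of $\Theta\in\mathcal K$ for which $\mathrm{Prod}(\Theta\cap Z)$ has this property is $\Sigma^1_2$-hard.*

**Proof.** By Theorem 14, $\mathrm{Prod}(\Theta_a\cap Z)$ has the property exactly when $a\in A$. ∎

One such property is having a prescribed vanishing rate uniformly over the collection. Others are consistent estimation and PAC learning of the distribution in total variation by Borel learners. Indeed, $q$ determines $\mu_q$, and total variation distance dominates the $\ell_\infty$ distance between means.

## 8. Conclusion

Separability is the exact condition under which mean vectors bounded away from $0$ and $1$ guarantee uniform mean estimation. Once the estimator may exploit the distributions themselves, learnability becomes as complex as its definition permits, even for closed collections of product measures. Equivalent reformulations remain possible, but they cannot be logically simpler than "some countable object works for every distribution". In particular, the characterizations of learnability and of rates sought by Devale et al. (2025) cannot take the form of the absence of an obstruction.

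## 9. Extensions and open problems

- The hardness persists for uncountable coordinate sets, since we may pad our collections with coordinates that are identically zero.
- Some regularity of the estimator is essential to the proof. Appendix A covers estimators built by measurable selection. We make no claim about all universally measurable estimators. Under the continuum hypothesis, a Mokobodzki medial limit (Meyer, 1973) of the tests Read$(m)$ reads a flag without knowing its delay.
- Our flags use one-sided noise, and hence means at or near $0$. We do not know whether learnability of closed subsets of $\{\frac13,\frac23\}^{\mathbb N}$ is also $\Sigma^1_2$-complete.
- The results on uniform rates and total variation use $G_\delta$ collections. We do not know whether they hold for closed collections.

## Appendix A. UME-learnability by estimators that are not Borel

Measurable selection often produces estimators that are measurable only for the $\sigma$-algebra generated by the analytic sets. More generally, call a map *C-measurable* if it is measurable for the smallest $\sigma$-algebra that contains the Borel sets and is closed under the Souslin operation. Such maps are universally measurable and have the Baire property, so Theorem 5 holds for them with the same proof.

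**Theorem 18.** *The collection $\mathrm{Prod}(\Theta[\mathbf T])$ is learnable by a C-measurable estimator if and only if every $T_x$ has an infinite branch. Consequently, the set of $\Theta\in\mathcal K$ that are not learnable by C-measurable estimators is $\Sigma^1_2$-hard, and no system of obstructions for these estimators is exhaustive.*

**Proof.** If every $T_x$ has an infinite branch, then the leftmost branch is a C-measurable function of $x$. Algorithm 2 is then C-measurable, and the proof of Proposition 9 applies.

Conversely, suppose $T_x$ is well-founded, and fix a C-measurable estimator. Call a Borel set $B\subseteq\Omega^n$ *negligible* if, for all finite $F$ and $M$, we have $\mu^n_{q(x,M,\omega)}(B)=0$ for comeager many $\omega\in W_F$. These sets generate a $\sigma$-ideal.

Every disjoint family of non-negligible Borel sets is countable. Otherwise, uncountably many of them would share the same $F$, $M$, integer $k$ and nonempty basic open subset of $W_F$, with each having measure greater than $1/k$ on a comeager part of that subset. At a common point, $k$ disjoint sets would have total measure greater than $1$.

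It follows that every set has a Borel envelope modulo this ideal. The Szpilrajn-Marczewski theorem (Kechris, 1995, 29.13) then says that the sets which are Borel modulo the ideal are closed under the Souslin operation. So $h_n$ agrees with a Borel function $h'_n$ outside a negligible Borel set $B_n$.

Choose $\tau_n$ to make both $h'_n$ and the indicator of $B_n$ continuous. Shrink each $G_F$ so that $\mu^n_{q(x,M,\omega)}(B_n)=0$ for all $\omega\in G_F$, all $n$ and all finite $M$. Now run the proof of Proposition 12 with $h'_n$. The vector $q^*$ is a $\rho$-limit of such vectors, so $\mu_{q^*}^n(B_n)=0$. Thus $h_n=h'_n$ almost surely at $q^*$, and the estimator fails there.

Finally, by (F3), every $\Sigma^1_2$ set $A\subseteq\Omega$ has the form $\{a:T_{a,x}\text{ is well-founded for some }x\in\Omega\}$ for a continuous family of trees. The map $a\mapsto\Theta[(T_{a,x})_x]$ is upper semicontinuous, hence Borel. It sends exactly the points of $A$ to unlearnable collections. ∎
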